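# A SHORT PROOF OF THE Γ-CONVERGENCE OF ELLIPTIC APPROXIMATIONS OF INTERFACE ENERGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz, Gourion and Zabiba approximate the interface energy of a partition by a quadratic functional built on a Neumann problem. They prove Γ-convergence when the surface tensions are a conical combination of cuts, and also when the domain is a box and the tensions satisfy the triangle inequality. We give one short proof that covers both cases. It applies to every bounded Lipschitz domain and to all positive surface tensions satisfying the triangle inequality. Vanishing tensions are handled by merging the corresponding phases. The lower bound is reduced to two phases by cutting the set of phases along metric balls. We also recover the two variational formulations of the functional by completing squares.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set with Lipschitz boundary, divided into phases $\Omega_1,\dots,\Omega_N$ of finite perimeter. In minimal partition problems the interface between $\Omega_i$ and $\Omega_j$ is charged a surface tension $\alpha_{ij}$ per unit area. The total cost is lower semicontinuous only under the triangle inequality [2], so we take the tensions in

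$$T_N=\{(\alpha_{ij}):\ \alpha_{ij}=\alpha_{ji}\ge0,\ \ \alpha_{ii}=0,\ \ \alpha_{ij}\le\alpha_{ik}+\alpha_{kj}\ \ \forall i,j,k\}.$$

Partitions are viewed as elements of

$$\mathcal E_N=\Big\{u\in L^\infty(\Omega,[0,1])^N:\ \sum_i u_i=1\ \text{a.e.}\Big\},$$

which carries the topology of $L^1(\Omega)^N$. Writing $\partial_M$ for the essential boundary, we define the interface energy by

$$\mathcal I(u)=\frac12\sum_{i<j}\alpha_{ij}\,\mathcal H^{d-1}(\partial_M\Omega_i\cap\partial_M\Omega_j\cap\Omega)\quad\text{if }u_i=\chi_{\Omega_i}\in BV(\Omega)\text{ for all }i,$$

and by $\mathcal I(u)=+\infty$ otherwise. Amstutz, Gourion and Zabiba [4] introduced the approximation

$$\mathcal I_\varepsilon(u)=\frac1{2\varepsilon}\sum_{i,j=1}^N\alpha_{ij}\langle u_i,L_\varepsilon u_j\rangle,\tag{1.1}$$

where $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\Omega)$ and $L_\varepsilon=(I-\varepsilon^2\Delta)^{-1}$ with Neumann boundary conditions.

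The Γ-convergence of $\mathcal I_\varepsilon$ to $\mathcal I$ is obtained in [4], for $d\in\{2,3\}$, by two separate arguments. (Statement numbers refer to the preprint version of [4].) In Theorem 5.8, the matrix $(\alpha_{ij})$ is a nonnegative combination of the *cuts* $\delta^S_{ij}=|\chi_S(i)-\chi_S(j)|$, $S\subset\{1,\dots,N\}$, and the two-phase results of [5, 6] are invoked. Such matrices belong to $T_N$ but do not exhaust it when $N\ge5$. In Theorem 5.11, the matrix is arbitrary in $T_N$, but $\Omega$ is a box. That proof extends the problem periodically, differentiates in $\varepsilon$, and imports the subadditivity estimate behind the monotonicity argument of Esedoğlu and Otto [9].

For other nonlocal energies, the absence of translation invariance or the presence of a boundary has been dealt with by heavier methods. Laux and Lelmi [12] combine blow-up with heat kernel expansions on closed manifolds. For fractional energies, Gabard and Millot [10] use blow-up, a gluing construction and the max-flow min-cut theorem. Alicandro, Fusco and Leone [1] rely on an integral representation theorem.

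We prove that $\mathcal I_\varepsilon$ Γ-converges to $\mathcal I$ on every bounded Lipschitz domain, for every $(\alpha_{ij})\in T_N$ with positive off-diagonal entries. If some of these entries vanish, the same is true once the phases at zero tension are merged, and this merging cannot be avoided. These statements form Theorem 4.2. It covers both settings of [4] and, to our knowledge, is new for general tensions on general Lipschitz domains.

The idea is that $(\alpha_{ij})$ does not have to *equal* a combination of cuts. It is enough that, for each pair $(i,j)$, it *dominate* a combination of cuts that gives the correct value to this one pair. The balls centered at $i$ provide such a combination. Since different interfaces are disjoint, a different combination can be used near each of them. No monotonicity formula, blow-up or approximation of partitions is needed, and only textbook properties of $BV$ functions are quoted.

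Several ingredients are known. Using the distance to one phase, with a local choice of that phase, is Baldo's device for multi-well energies [7]. It rests on Fréchet's embedding of a metric space into $\ell^\infty$. Splitting a metric on the line into cuts is classical [8]. The two-phase functional is related to that of Modica and Mortola [14] in [5, 6, 11, 13], and we use a weighted form of this relation. The competitor in our upper bound, its gradient estimate and the polarization step come from [4]. We replace the boundary estimates made there by a cutoff and a standard extension, used also in [1]. Our contribution is to apply the cuts directly to the density of (1.1) and to localize the two-phase bounds accordingly.

Section 2 treats two phases, and Section 3 deduces the pointwise convergence of $\mathcal I_\varepsilon$. The main theorem is proved in Section 4. Section 5, which is independent of the convergence proof, gives short derivations of the variational formulations of [4].

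## 2. Preliminary: localized two-phase estimates

Limits as $\varepsilon\to0$ are taken along an arbitrary sequence. Besides the $L^1$ lower semicontinuity of the variation on open sets, the proof of Theorem 4.2 uses two classical facts.

**(A)** [3, Definition 3.20 and Proposition 3.21] Every $f\in BV(\Omega)$ has an extension $U\in BV(\mathbb R^d)$ with $|DU|(\partial\Omega)=0$.

**(B)** [3, Theorems 3.59 and 3.61] If $E$ has finite perimeter in $\Omega$, then $E$ has density $0$, $\frac12$ or $1$ at $\mathcal H^{d-1}$-a.e. point of $\Omega$. Moreover, $|D\chi_E|$ is the restriction of $\mathcal H^{d-1}$ to the points of $\Omega$ where the density is $\frac12$.

For $f\in L^2(\Omega)$, the function $v=L_\varepsilon f\in H^1(\Omega)$ is defined by

$$\langle v,\psi\rangle_\varepsilon:=\int_\Omega(\varepsilon^2\nabla v\cdot\nabla\psi+v\psi)\,dx=\langle f,\psi\rangle\qquad\forall\psi\in H^1(\Omega).\tag{2.1}$$

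Equivalently, $v$ minimizes $\varepsilon^2\|\nabla w\|_2^2+\|w-f\|_2^2$ over $w\in H^1(\Omega)$. The operator $L_\varepsilon$ is a self-adjoint contraction of $L^2(\Omega)$ with $L_\varepsilon1=1$. It preserves nonnegativity, as one sees by testing with the negative part of $v$. For $f\in H^1(\Omega)$, the competitor $w=f$ gives $\|L_\varepsilon f-f\|_2\le\varepsilon\|\nabla f\|_2$. By density and contractivity,

$$f^\varepsilon\to f\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad L_\varepsilon f^\varepsilon\to f\ \text{ in }L^2(\Omega).\tag{2.2}$$

For $0\le f\le1$ we have $0\le v\le 1$, and we set

$$e_\varepsilon(f)=\frac{f(1-v)+v(1-f)}{2\varepsilon}\ge0,\qquad F_\varepsilon(f)=\int_\Omega e_\varepsilon(f)\,dx=\frac1\varepsilon\langle f,1-L_\varepsilon f\rangle .$$

**Lemma 2.1.** *Let $f\in L^\infty(\Omega,[0,1])$ and $v=L_\varepsilon f$. If $\varphi\in C_c^\infty(\Omega)$ or $\varphi\equiv1$, then*

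$$\int_\Omega\varphi\,e_\varepsilon(f)\,dx=\int_\Omega\varphi\Big(\varepsilon|\nabla v|^2+\frac{f(1-v)^2+(1-f)v^2}{\varepsilon}\Big)dx+\frac\varepsilon2\int_\Omega v(1-v)\Delta\varphi\,dx.\tag{2.3}$$

*Proof.* Expanding both sides shows that

$$2\varepsilon\,e_\varepsilon(f)=(f-v)(2v-1)+2\big(f(1-v)^2+(1-f)v^2\big).$$

Take $\psi=\varphi(2v-1)$ in (2.1). Since $(2v-1)\nabla v=-\nabla(v(1-v))$, we get

$$\int_\Omega\varphi(f-v)(2v-1)\,dx=2\varepsilon^2\int_\Omega\varphi|\nabla v|^2dx+\varepsilon^2\int_\Omega v(1-v)\Delta\varphi\,dx .$$

The two identities give (2.3). □

Let $W(s)=2\int_0^s\min(t,1-t)\,dt$ for $s\in[0,1]$, so that $W(0)=0$ and $W(1)=\frac12$. The numerator in (2.3) is at least $\min(v,1-v)^2$. For $\varphi\ge0$ as in the lemma, the inequality $a^2+b^2\ge2ab$ therefore yields

$$\int_\Omega\varphi\,e_\varepsilon(f)\,dx\ge\int_\Omega\varphi\,|\nabla W(v)|\,dx-\frac\varepsilon8\|\Delta\varphi\|_1.\tag{2.4}$$

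**Proposition 2.2.** *Let $f^\varepsilon\in L^\infty(\Omega,[0,1])$ converge to $f$ in $L^1(\Omega)$.*

(i) *If $f\in BV(\Omega,\{0,1\})$, then $\liminf\int_Ae_\varepsilon(f^\varepsilon)\,dx\ge\frac12|Df|(A)$ for every open set $A\subset\Omega$.*

(ii) *If $\liminf F_\varepsilon(f^\varepsilon)<+\infty$, then $f\in BV(\Omega,\{0,1\})$.*

*Proof.* By (2.2), $W(L_\varepsilon f^\varepsilon)\to W(f)$ in $L^1(\Omega)$. Given an open set $A'\Subset A$, apply (2.4) with $\varphi\in C_c^\infty(A,[0,1])$ equal to $1$ on $A'$. Lower semicontinuity on $A'$, followed by $A'\uparrow A$, gives

$$\liminf_{\varepsilon\to0}\int_Ae_\varepsilon(f^\varepsilon)\,dx\ge|DW(f)|(A).\tag{2.5}$$

If $f$ takes only the values $0$ and $1$, then $W(f)=f/2$. This proves (i).

By (2.2) again, $\varepsilon F_\varepsilon(f^\varepsilon)\to\langle f,1-f\rangle$. Under the assumption of (ii) this limit is zero, so $f\in\{0,1\}$ a.e. Then (2.5) with $A=\Omega$ shows that $f\in BV(\Omega)$. □

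**Proposition 2.3.** *If $f\in BV(\Omega,\{0,1\})$, then $F_\varepsilon(f)\to\frac12|Df|(\Omega)$.*

*Proof.* In view of Proposition 2.2, only the upper bound is needed. As $f\in\{0,1\}$, the numerator in (2.3) equals $(f-v)^2$. Taking $\varphi\equiv1$ and using the minimality of $v$, we obtain

$$F_\varepsilon(f)\le\int_\Omega\Big(\varepsilon|\nabla w|^2+\frac{(f-w)^2}{\varepsilon}\Big)dx\qquad\forall w\in H^1(\Omega).\tag{2.6}$$

Extend $f$ to $U$ by (A). Truncation does not increase the measure $|DU|$, so we may assume $0\le U\le1$. We choose

$$w=\Phi_\varepsilon\star U,\qquad\Phi_\varepsilon=\int_0^\infty e^{-t}G_{\varepsilon^2t}\,dt,\qquad G_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}.$$

The kernel $\Phi_\varepsilon$ is an approximate identity with Fourier transform $(1+\varepsilon^2|\xi|^2)^{-1}$. Hence $w\to U$ in $L^1(\mathbb R^d)$ and $U-w=-\varepsilon^2\Delta w$.

For a unit vector $\nu$, the positive and negative parts of $\partial_\nu G_s$ both have integral $(4\pi s)^{-1/2}$. It follows that $\nabla\Phi_\varepsilon\in L^1(\mathbb R^d)$, so $\nabla w$ is continuous. Since $0\le U\le1$, it also follows that

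$$\varepsilon|\nabla w|\le\int_0^\infty e^{-t}(4\pi t)^{-1/2}\,dt=\frac12 .$$

Let $\eta\in C_c^\infty(\mathbb R^d,[0,1])$ equal $1$ on $\overline\Omega$. We test the equation $U-w=-\varepsilon^2\Delta w$ with the bounded, compactly supported $BV$ function $\eta(U-w)$. This is justified by mollifying the test function, because $\nabla w$ is continuous. The result is

$$\begin{aligned}\int_{\mathbb R^d}\eta\Big(\varepsilon|\nabla w|^2+\frac{(U-w)^2}{\varepsilon}\Big)dx&=\varepsilon\int_{\mathbb R^d}\eta\,\nabla w\cdot dDU+\varepsilon\int_{\mathbb R^d}(U-w)\nabla\eta\cdot\nabla w\,dx\\&\le\frac12\int_{\mathbb R^d}\eta\,d|DU|+\frac12\|\nabla\eta\|_\infty\|U-w\|_1 .\end{aligned}$$

By (2.6), $\limsup F_\varepsilon(f)\le\frac12\int\eta\,d|DU|$. The infimum of the right-hand side over $\eta$ is $\frac12|DU|(\overline\Omega)=\frac12|Df|(\Omega)$. □

## 3. Pointwise convergence of the approximate energies

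For $u\in\mathcal E_N$ and $S\subset\{1,\dots,N\}$, write $u_S=\sum_{k\in S}u_k$. Suppose that $u_k=\chi_{\Omega_k}\in BV(\Omega)$ for all $k$. For $i\ne j$, let $\Gamma_{ij}$ be the Borel set of points of $\Omega$ at which $\Omega_i$ and $\Omega_j$ both have density $\frac12$. By (B), it differs from $\partial_M\Omega_i\cap\partial_M\Omega_j\cap\Omega$ by an $\mathcal H^{d-1}$-null set.

**Lemma 3.1.** *The sets $\Gamma_{ij}$, $i<j$, are pairwise disjoint. For every $S$ and every Borel set $B\subset\Omega$,*

$$|Du_S|(B)=\sum_{i\in S,\ j\notin S}\mathcal H^{d-1}(\Gamma_{ij}\cap B).\tag{3.1}$$

*Proof.* Three disjoint sets cannot all have density $\frac12$ at the same point, which gives the first claim. By (B), at $\mathcal H^{d-1}$-a.e. point of $\Omega$ the densities of the phases lie in $\{0,\frac12,1\}$ and add up to $1$. At such a point, $\bigcup_{k\in S}\Omega_k$ has density $\frac12$ exactly when one phase in $S$ and one phase outside $S$ have density $\frac12$. Applying (B) to this union gives (3.1). □

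**Theorem 3.2.** *If $u\in\mathcal E_N\cap BV(\Omega,\{0,1\})^N$, then $\mathcal I_\varepsilon(u)\to\mathcal I(u)$.*

*Proof.* For $i\ne j$, self-adjointness, Proposition 2.3 and (3.1) give

$$\begin{aligned}\frac2\varepsilon\langle u_i,L_\varepsilon u_j\rangle&=F_\varepsilon(u_i)+F_\varepsilon(u_j)-F_\varepsilon(u_i+u_j)\\&\longrightarrow\frac12\big(|Du_i|+|Du_j|-|D(u_i+u_j)|\big)(\Omega)=\mathcal H^{d-1}(\Gamma_{ij}).\end{aligned}$$

Multiply by $\alpha_{ij}/2$ and sum over $i<j$. □

## 4. Cuts along balls and Γ-convergence

### 4.1. A pointwise inequality

Fix $(\alpha_{ij})\in T_N$. The functional $\mathcal I_\varepsilon(u)$ is the integral over $\Omega$ of the nonnegative density

$$m_\varepsilon(u)=\frac1{2\varepsilon}\sum_{k,l}\alpha_{kl}\,u_k\,L_\varepsilon u_l .$$

Let $S_i(t)=\{k:\alpha_{ik}\le t\}$ be the ball with center $i$ and radius $t\ge0$ in the set of phases.

**Lemma 4.1.** *For every $u\in\mathcal E_N$ and every $i$,*

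$$m_\varepsilon(u)\ge\int_0^\infty e_\varepsilon\big(u_{S_i(t)}\big)\,dt\qquad\text{a.e. in }\Omega.\tag{4.1}$$

*Proof.* The triangle inequality gives

$$\alpha_{kl}\ge|\alpha_{ik}-\alpha_{il}|=\int_0^\infty\delta_{kl}^{S_i(t)}\,dt .$$

Multiply by $u_kL_\varepsilon u_l/(2\varepsilon)\ge0$ and sum over $k,l$. Since $\sum_ku_k=\sum_lL_\varepsilon u_l=1$, every set $S$ satisfies

$$\sum_{k,l}\delta^S_{kl}\,u_kL_\varepsilon u_l=u_S(1-L_\varepsilon u_S)+(1-u_S)L_\varepsilon u_S=2\varepsilon\,e_\varepsilon(u_S),$$

and (4.1) follows. □

### 4.2. Γ-convergence

By the triangle inequality, the condition $\alpha_{ij}=0$ defines an equivalence relation on the phases. Call its classes $C_1,\dots,C_M$. The value $\alpha_{ij}$ depends only on the classes of $i$ and $j$, so it induces a matrix $\hat\alpha\in T_M$ with positive off-diagonal entries. Let $\hat{\mathcal I}$ and $\hat{\mathcal I}_\varepsilon$ be the corresponding functionals on $\mathcal E_M$, and put $\hat u=(u_{C_1},\dots,u_{C_M})$.

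**Theorem 4.2.** *Let $\Omega$ be a bounded open set with Lipschitz boundary, and let $(\alpha_{ij})\in T_N$.*

(i) *If $\alpha_{ij}>0$ for all $i\neq j$, then $\mathcal I_\varepsilon$ Γ-converges to $\mathcal I$ in $\mathcal E_N$ for the strong topology of $L^1(\Omega)^N$.*

(ii) *In general, $\mathcal I_\varepsilon$ Γ-converges in the same sense to $u\mapsto\hat{\mathcal I}(\hat u)$. This functional agrees with $\mathcal I$ at every partition into sets of finite perimeter.*

*In both cases, constant sequences are recovery sequences.*

*Proof.* (i) The lim sup inequality for constant sequences is Theorem 3.2 when $\mathcal I(u)<+\infty$, and is trivial otherwise.

Now let $u^\varepsilon\to u$ in $\mathcal E_N$ with $\liminf\mathcal I_\varepsilon(u^\varepsilon)<+\infty$. For $0\le t<\underline\alpha:=\min_{k\neq l}\alpha_{kl}$ we have $S_i(t)=\{i\}$, so (4.1) implies

$$\mathcal I_\varepsilon(u^\varepsilon)\ge\underline\alpha\,F_\varepsilon(u_i^\varepsilon).\tag{4.2}$$

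By Proposition 2.2(ii), each $u_i$ belongs to $BV(\Omega,\{0,1\})$.

Choose compact sets $K_{ij}\subset\Gamma_{ij}$ for $i<j$. They are pairwise disjoint, so they have pairwise disjoint open neighborhoods $A_{ij}\subset\Omega$. For $0\le t<\alpha_{ij}$, the ball $S_i(t)$ contains $i$ but not $j$. Hence (3.1) gives

$$|Du_{S_i(t)}|(A_{ij})\ge\mathcal H^{d-1}(K_{ij}).$$

Integrate (4.1) over $A_{ij}$ and keep only the radii $t<\alpha_{ij}$. The integral in $t$ is a finite sum, and Proposition 2.2(i) applies to each term:

$$\liminf_{\varepsilon\to0}\int_{A_{ij}}m_\varepsilon(u^\varepsilon)\,dx\ge\frac12\int_0^{\alpha_{ij}}|Du_{S_i(t)}|(A_{ij})\,dt\ge\frac{\alpha_{ij}}2\,\mathcal H^{d-1}(K_{ij}).$$

Since the sets $A_{ij}$ are disjoint and $m_\varepsilon\ge0$, summation yields

$$\liminf_{\varepsilon\to0}\mathcal I_\varepsilon(u^\varepsilon)\ge\frac12\sum_{i<j}\alpha_{ij}\,\mathcal H^{d-1}(K_{ij}).$$

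By inner regularity, the supremum of the right-hand side over the compact sets $K_{ij}$ is $\mathcal I(u)$.

(ii) Bilinearity gives $\mathcal I_\varepsilon(u)=\hat{\mathcal I}_\varepsilon(\hat u)$, and the map $u\mapsto\hat u$ is continuous. Both inequalities therefore follow from (i), with its constant recovery sequences, applied to $\hat\alpha$. If $u$ is a partition into sets of finite perimeter, Theorem 3.2 shows that $\mathcal I(u)$ and $\hat{\mathcal I}(\hat u)$ both equal $\lim\mathcal I_\varepsilon(u)$. □

*Remark 4.3.* Theorems 5.8 and 5.11 of [4] are stated without the positivity assumption. When a tension vanishes, their limit has to be read as in (ii). Indeed, suppose $\alpha_{12}=0$ and take $u=(\frac12,\frac12,0,\dots,0)$. Then $\mathcal I_\varepsilon(u)=0$ for every $\varepsilon$, whereas $\mathcal I(u)=+\infty$.

### 4.3. Equicoercivity

The same estimates give the compactness result of [4, Theorem 4.3] for tensions in $T_N$.

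**Corollary 4.4.** *Let $(\alpha_{ij})\in T_N$ have positive off-diagonal entries. If $u^\varepsilon\in\mathcal E_N$ and $\sup_\varepsilon\mathcal I_\varepsilon(u^\varepsilon)<+\infty$, then a subsequence of $(u^\varepsilon)$ converges in $L^1(\Omega)^N$ to a partition into sets of finite perimeter.*

*Proof.* Put $v_i^\varepsilon=L_\varepsilon u_i^\varepsilon$. By (4.2) and (2.4) with $\varphi\equiv1$, the functions $W(v_i^\varepsilon)$ are bounded in $W^{1,1}(\Omega)$. By Rellich's theorem they converge a.e. along a subsequence. As $W$ is continuous and strictly increasing on $[0,1]$, the functions $v_i^\varepsilon$ converge a.e., and hence in $L^1(\Omega)$. So do the $u_i^\varepsilon$, because $|u_i^\varepsilon-v_i^\varepsilon|\le2\varepsilon\,e_\varepsilon(u_i^\varepsilon)$. Proposition 2.2(ii) identifies the limit as a partition into sets of finite perimeter. □

## 5. Variational formulations

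The algorithms of [4] rest on two representations of $\mathcal I_\varepsilon$ as an infimum. They are Theorems 7.2 and 7.3 of that paper, where they are derived by Legendre–Fenchel duality. Both can be checked by expanding around the minimizer.

In this section $Q=(\alpha_{ij})$ is any real symmetric matrix, and $\mathcal I_\varepsilon$ is still given by (1.1). We write $Q\preceq0$ if $Q\xi\cdot\xi\le0$ whenever $\sum_i\xi_i=0$, and $Q\succeq0$ if $-Q\preceq0$. Formula (2.1) also defines $L_\varepsilon$ on $H^1(\Omega)'$, with $\langle\cdot,\cdot\rangle$ read as the duality pairing. The space $H_0^{\rm div}(\Omega)$ consists of the $L^2$ vector fields $\tau$ with $\operatorname{div}\tau\in L^2(\Omega)$ and $\langle\tau,\nabla\psi\rangle+\langle\operatorname{div}\tau,\psi\rangle=0$ for all $\psi\in H^1(\Omega)$.

**Theorem 5.1.** *Assume that $\sum_iu_i=1$.*

(i) *If $Q\preceq0$ and $u\in[H^1(\Omega)']^N$, then*

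$$\mathcal I_\varepsilon(u)=\frac1\varepsilon\min_{\substack{v\in H^1(\Omega)^N\\ \sum_iv_i=1}}\ \sum_{i,j}\alpha_{ij}\Big(\langle u_i,v_j\rangle-\frac12\langle v_i,v_j\rangle_\varepsilon\Big).$$

(ii) *If $Q\succeq0$ and $u\in L^2(\Omega)^N$, then*

$$\mathcal I_\varepsilon(u)=\frac1{2\varepsilon}\min_{\substack{\tau\in H_0^{\rm div}(\Omega)^N\\ \sum_i\tau_i=0}}\ \sum_{i,j}\alpha_{ij}\Big(\langle\tau_i,\tau_j\rangle+\langle u_i-\varepsilon\operatorname{div}\tau_i,\,u_j-\varepsilon\operatorname{div}\tau_j\rangle\Big).$$

*Proof.* Let $z_i=L_\varepsilon u_i$. Then $\sum_iz_i=1$ and $\langle u_i,\psi\rangle=\langle z_i,\psi\rangle_\varepsilon$ for all $\psi\in H^1(\Omega)$. In particular, $2\varepsilon\,\mathcal I_\varepsilon(u)=\sum_{i,j}\alpha_{ij}\langle z_i,z_j\rangle_\varepsilon$.

(i) Write $v=z+\xi$ with $\sum_i\xi_i=0$. The sum to be minimized equals

$$\varepsilon\,\mathcal I_\varepsilon(u)-\frac12\sum_{i,j}\alpha_{ij}\langle\xi_i,\xi_j\rangle_\varepsilon .$$

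Applying $Q\preceq0$ pointwise to $\xi$ and to its partial derivatives shows that $\xi=0$ is a minimizer.

(ii) By (2.1), the field $-\varepsilon\nabla z_i$ belongs to $H_0^{\rm div}(\Omega)$ and has divergence $(u_i-z_i)/\varepsilon$. Write $\tau_i=-\varepsilon\nabla z_i+\sigma_i$ with $\sigma_i\in H_0^{\rm div}(\Omega)$ and $\sum_i\sigma_i=0$. Then $u_i-\varepsilon\operatorname{div}\tau_i=z_i-\varepsilon\operatorname{div}\sigma_i$. The cross terms cancel because $\langle\nabla z_i,\sigma_j\rangle+\langle z_i,\operatorname{div}\sigma_j\rangle=0$, and the sum to be minimized equals

$$2\varepsilon\,\mathcal I_\varepsilon(u)+\sum_{i,j}\alpha_{ij}\big(\langle\sigma_i,\sigma_j\rangle+\varepsilon^2\langle\operatorname{div}\sigma_i,\operatorname{div}\sigma_j\rangle\big).$$

Since $Q\succeq0$, the choice $\sigma=0$ is a minimizer. □

## 6. Conclusion

The triangle inequality enters the lower bound through the pointwise estimate (4.1), which reduces any number of phases to two. The regularity of $\partial\Omega$ enters Theorem 4.2 only through the extension property (A). This is why the two settings of [4] can be treated by a single argument.

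## References

[1] R. Alicandro, G. Fusco, and C. Leone. Nonlocal-to-local variational limits of energies on partitions. arXiv:2610.23389, 2026.

[2] L. Ambrosio and A. Braides. Functionals defined on partitions in sets of finite perimeter. II. Semicontinuity, relaxation and homogenization. *J. Math. Pures Appl. (9)*, 69(3):307–333, 1990.

[3] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of bounded variation and free discontinuity problems.* Oxford University Press, New York, 2000.

[4] S. Amstutz, D. Gourion, and M. Zabiba. Variational approximation of interface energies and applications. *Interfaces Free Bound.*, 23(1):59–102, 2021.

[5] S. Amstutz, A. A. Novotny, and N. Van Goethem. Minimal partitions and image classification using a gradient-free perimeter approximation. *Inverse Probl. Imaging*, 8(2):361–387, 2014.

[6] S. Amstutz and N. Van Goethem. Topology optimization methods with gradient-free perimeter approximation. *Interfaces Free Bound.*, 14(3):401–430, 2012.

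[7] S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7(2):67–90, 1990.

[8] M. M. Deza and M. Laurent. *Geometry of cuts and metrics.* Springer-Verlag, Berlin, 1997.

[9] S. Esedoğlu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.*, 68(5):808–864, 2015.

[10] T. Gabard and V. Millot. Gamma-convergence of nonlocal energies for partitions. arXiv:2506.20215, 2025.

[11] I. Kim, A. Mellet, and Y. Wu. Density-constrained chemotaxis and Hele-Shaw flow. arXiv:2204.11917, 2022.

[12] T. Laux and J. Lelmi. Large data limit of the MBO scheme for data clustering: Γ-convergence of the thresholding energies. arXiv:2112.06737, 2021.

[13] A. Mellet and Y. Wu. Γ-convergence of some nonlocal perimeters in bounded subsets of $\mathbb R^n$ with general boundary conditions. arXiv:2202.03549, 2022.

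[14] L. Modica and S. Mortola. Un esempio di Γ⁻-convergenza. *Boll. Un. Mat. Ital. B (5)*, 14(1):285–299, 1977.
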